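# Optimal Exponential Time for Minimizing the Ramp Loss Margin Bound, Assuming SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Maibing and Igel showed that it is NP-hard to decide whether some linear classifier brings the standard ramp loss margin bound down to a given value $\varepsilon$. We determine the exponential complexity of this problem. For $\ell$ examples in any dimension, it can be solved exactly in time $2^{\varepsilon\ell}$ times a polynomial, whether the norm bound of the hypothesis class is given or has to be selected. Under the Strong Exponential Time Hypothesis (SETH), the base 2 cannot be lowered, even for linearly separable samples and values of $\varepsilon$ that tend to zero. This lower bound concerns minimization to inverse polynomial accuracy. For the hinge loss truncated at height $T\ge1$, both results hold with base $2^{1/T}$. The algorithm rests on an unconditional counting inequality: the classifiers whose margin bound, without its confidence term, is at most $\varepsilon$ label the sample in at most $14\cdot2^{\varepsilon\ell}$ ways.

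## 1 INTRODUCTION

Finding the classifier with the best generalization guarantee is often intractable. Consider an i.i.d. sample $S=\{(x_1,y_1),\dots,(x_\ell,y_\ell)\}$ with labels in $\{-1,1\}$, and linear hypotheses $h(x)=\langle w,x\rangle$. A margin bound estimates the risk of $h$ by an empirical surrogate loss plus a complexity term that grows with $\|w\|$. Maibing and Igel (2015) asked how hard it is to decide whether this sum can be made at most $\varepsilon$. They proved NP-hardness for the ramp loss (Collobert et al., 2006) and a prescribed norm bound.

Their theorem leaves open how the running time depends on the guarantee sought. A hypothesis with bound $\varepsilon$ misclassifies at most $\varepsilon\ell$ examples, and the problem becomes convex once these are known. Trying all possibilities takes $2^{\Theta(\varepsilon\ell\log(1/\varepsilon))}$ steps for small $\varepsilon$. Exact ramp loss solvers use integer programming (Brooks, 2011; Baldomero-Naranjo et al., 2020), and we know of no better dimension-free guarantee for them.

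Sharper results are known for related problems. The 0-1 error of halfspaces is hard to approximate (Guruswami and Raghavendra, 2009), and Munteanu et al. (2026) give conditionally tight bounds for it in terms of the dimension. Closest to our topic, Diakonikolas et al. (2019), following Ben-David and Simon (2000), study proper learning on the unit ball with margin $\rho$. For constant factor approximation they obtain the dependence $2^{\tilde O(1/\rho^2)}$ and, under the randomized Exponential Time Hypothesis, the lower bound $2^{(1/\rho)^{2-o(1)}}$. These results do not solve the margin bound problem exactly or identify the base of its running time.

We show that, under SETH, the base is exactly 2: each unit of the unnormalized bound $\varepsilon\ell$ doubles the worst-case running time. The algorithm is a branch and bound search whose node values turn out to satisfy Kraft's inequality. The analysis borrows two ideas from online learning, namely deriving counting bounds from a sequential procedure (Zhang, 2002) and reading losses as code lengths (Vovk, 1990).

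Section 2 states the results. The lower bound is proven in section 3 and the upper bound in section 4. Section 5 examines the range of $\varepsilon$ and the constants.

## 2 MAIN RESULTS

Write $v_+=\max\{v,0\}$. For $T\ge1$, the truncated hinge loss (Wu and Liu, 2007) and the empirical margin error with target margin $\rho>0$ are

$$\Phi^T(v)=\min\{T,(1-v)_+\},\qquad R_S^{\rho,T}(h)=\frac1\ell\sum_{i=1}^\ell\Phi^T\big(y_ih(x_i)/\rho\big).$$

The case $T=1$ is the $\rho$-margin or ramp loss. Let $H_\lambda=\{x\mapsto\langle w,x\rangle:\|w\|\le\lambda\}$ and $r=(\sum_i\|x_i\|^2)^{1/2}$. Since $\Phi^T\ge\Phi^1$, the following bound holds for every $T\ge1$.

**Theorem 2.1** (Mohri et al., 2012, Corollary 5.1). *Fix $\lambda,\rho,\delta>0$. With probability at least $1-\delta$, every $h\in H_\lambda$ has 0-1 risk at most*
$$R_S^{\rho,T}(h)+\frac{2\lambda r}{\ell\rho}+3\sqrt{\frac{\log(2/\delta)}{2\ell}}.$$

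Like Maibing and Igel, we leave the confidence term out of the computational problem. We also leave out the union bound needed for a data-dependent choice of $\lambda$. All inputs are rational, and "poly" denotes a polynomial in the input length.

**Definition 2.2.** *Min-MB-Linear* asks, given $S,\rho,T,\lambda$ and $\varepsilon$, whether some $h\in H_\lambda$ satisfies
$$R_S^{\rho,T}(h)+\frac{2\lambda r}{\ell\rho}\le\varepsilon.\tag{1}$$
*Select-MB-Linear* asks, given $S,\rho,T$ and $\varepsilon$, whether (1) holds for some $\lambda\ge0$ and some $h\in H_\lambda$.

For $T=1$, the first problem is that of Maibing and Igel. The second includes the choice of the hypothesis class.

**Theorem 2.3.** *Assume SETH, and fix rational $\rho>0$, $T\ge1$ and $\gamma\in(0,1)$. Neither problem can be solved in time $2^{(1-\gamma)\varepsilon\ell/T}\,\mathrm{poly}$.*

*More precisely, there is an $\varepsilon_0=\varepsilon_0(\gamma,T)>0$ with the following property. Let $\bar\varepsilon$ be a rational constant in $(0,\varepsilon_0]$, or let $\bar\varepsilon=\ell^{-a}$ for a rational $a\in(0,1/2)$. Then the lower bound holds on a family of instances in which*

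1. *$\varepsilon=(1+o(1))\bar\varepsilon$;*
2. *$\lambda\le2$ and $\|x_i\|\le2T\rho$ for all $i$;*
3. *whenever the answer is "no", the minimum exceeds $\varepsilon$ by $\Omega(\ell^{-5})$;*
4. *if $T=1$, some $h\in H_\lambda$ classifies all of $S$ correctly.*

The exponent in this lower bound cannot be increased.

**Theorem 2.4.** *Both problems can be solved deterministically in time $2^{\varepsilon\ell/T}\,\mathrm{poly}$ and polynomial space. Moreover, for $T=1$ and any sample, the hypotheses that satisfy (1) for some $\lambda$ induce at most $14\cdot2^{\varepsilon\ell}$ labelings of $x_1,\dots,x_\ell$.*

The same proofs apply to the ramp loss alone.

**Corollary 2.5.** *Whether some $h\in H_\lambda$ has $R_S^{\rho,1}(h)\le\varepsilon$ can be decided in time $2^{\varepsilon\ell+2\lambda r/\rho}\,\mathrm{poly}$. Under SETH, time $2^{(1-\gamma)\varepsilon\ell+O(\lambda r/\rho)}\,\mathrm{poly}$ is impossible for every $\gamma>0$.*

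Replacing $x_i$ by $x_i/\rho$, we assume $\rho=1$ from now on. We put $z_i=y_ix_i$, call $\langle w,z_i\rangle$ the margin of $z_i$, and write

$$\tau=\varepsilon\ell,\qquad L(w)=\sum_{i=1}^\ell\Phi^T(\langle w,z_i\rangle),\qquad J(w)=L(w)+2r\|w\|.$$

Select-MB-Linear asks whether $J(w)\le\tau$ for some $w$. Min-MB-Linear asks for a $w$ with $\|w\|\le\lambda$ and $L(w)+2r\lambda\le\tau$. Such a $w$ also satisfies $J(w)\le\tau$.

## 3 REDUCTION OF SPARSE SAT TO MIN-MB-LINEAR

To obtain the exact base, the reduction can spend only $T+o(1)$ units of the bound per variable. The clauses and the complexity term must be almost free. We therefore place one point per variable near the concave kink of the loss, and all clause points near the convex kink, where the loss is zero. Boolean values are enforced by the familiar fact that the $\ell_1$ norm on a sphere is maximized at multiples of sign vectors.

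### 3.1 Sparse Sat

SETH states that for every $\gamma>0$ there is a $q$ such that $q$-Sat on $n$ variables cannot be solved in time $O(2^{(1-\gamma)n})$ (Impagliazzo and Paturi, 2001). The sparsification lemma of Impagliazzo et al. (2001) gives the following standard form.

**Theorem 3.1.** *Assume SETH. For every $\gamma>0$ there are $q$ and $D$ such that satisfiability of formulas with $n$ variables and at most $Dn$ clauses, each with at most $q$ literals, cannot be decided in time $2^{(1-\gamma)n}\,\mathrm{poly}$.*

We may assume that clauses are nonempty and contain no variable twice. Let $\chi_{Cj}$ be $1$, $-1$ or $0$ according as variable $j$ occurs in clause $C$ positively, negatively or not at all.

### 3.2 The instance transformation

The construction takes $m$ clauses and rational vectors $b_1,\dots,b_n$ such that

$$N(u):=\sum_{j=1}^n|\langle u,b_j\rangle|\le2\sqrt n\,\|u\|\quad\text{for all }u.\tag{2}$$

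For a formula we use the standard basis vectors $b_j=e_j$, so that $N(u)=\|u\|_1$. Other vectors, with no clauses, are used in section 5.

A weight vector has three blocks, $w=(w_0,u,w')$. The first is a single coordinate with basis vector $e_0$. The second contains the $b_j$. The third contains a padding vector $g$. The sample consists of the following points, where the labels are arbitrary and $x_i=y_iz_i$.

| Type | Number | Point $z_i$ |
|---|---|---|
| switch | $n$ | $(1-T)e_0+Ab_j$ |
| balance | $1$ | $\frac12e_0-\frac A2\sum_jb_j$ |
| clause | $m$ | $e_0+\frac1q\big((\lvert C\rvert-2)\mu e_0+\sum_j\chi_{Cj}e_j\big)$ |
| anchor | $M$ | $e_0$ |
| filler | $1$ | $e_0+g$ |

Thus $\ell=n+m+M+2$. Let $\theta=0$ if $T=1$, and $\theta=T$ otherwise. We require

$$M\ge\theta n+\zeta\ell\tag{3}$$

for a constant $\zeta>0$. Implied constants may depend on $T,q$ and $\zeta$, and $n$ is assumed to be sufficiently large. Set

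$$\mu=\frac{2\ell^2}{\ell^4-n},\qquad\lambda=\frac{\ell^4+n}{\ell^4-n},\qquad\text{so that}\quad\lambda^2=1+n\mu^2.$$

Let $r_0^2$ be the sum of the squared norms of the points when $A=0$ and $g=0$. Choose a rational $r>0$ of polynomial length with $r_0^2+1\le r^2\le r_0^2+2$, and set

$$A=\frac{4r\mu}\lambda,\qquad\tau=nT+\frac12+\frac{2r}\lambda,\qquad\varepsilon=\frac\tau\ell.$$

Then $r=\Theta(\sqrt\ell)$, $\mu=\Theta(\ell^{-2})$, $A=\Theta(\ell^{-3/2})$ and $\lambda=1+o(1)$. In particular,

$$\tau=nT+O(\sqrt\ell).\tag{4}$$

It remains to choose $g$ so that $\sum_i\|z_i\|^2=r^2$. By (2), $\|\sum_j\xi_jb_j\|^2\le4n$ for all sign vectors $\xi$. Averaging over $\xi$ gives $\sum_j\|b_j\|^2\le4n$. The terms containing $A$ therefore add at most $5nA^2\le1$ to $r_0^2$, and the required value of $\|g\|^2$ is a rational number $P/Q\in[0,2]$. Write $PQ$ as a sum of squares $\sum_ka_k^2$ by repeatedly subtracting the largest possible square, and take $g=(a_k/Q)_k$. Each step replaces an integer $a$ by one that is at most $2\sqrt a$, so this takes polynomial time.

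### 3.3 The solution transformation

A truth assignment $\xi\in\{-1,1\}^n$, where $1$ means true, corresponds to $w=(1,\mu\xi,0)$. Conversely, a weight vector $(w_0,u,w')$ defines the assignment with $\xi_j=1$ if and only if $u_j\ge0$.

### 3.4 Analysis of the reduction

Let $L_{\rm cl}(w)$ be the total loss of the clause points, and define

$$E(w)=2r\Big(\|w\|-\frac{w_0+\mu N(u)}\lambda\Big).$$

**Lemma 3.2.**

*(a) If $w=(1,u,0)$ and $\|u\|=\mu\sqrt n$, then $\|w\|=\lambda$ and*
$$J(w)=\tau+\tfrac A2\big(n\mu-N(u)\big)+L_{\rm cl}(w).$$

*(b) If $J(w)\le\tau+1$, then $w_0>1/2$ and*
$$J(w)\ge\tau+|1-w_0|+E(w)+L_{\rm cl}(w).$$

*Proof.* (a) We have $AN(u)\le2An\mu<1$. Hence switch $j$ has loss $T-A\langle u,b_j\rangle_+$, and the balance point has loss $\frac12+\frac A2\sum_j\langle u,b_j\rangle$. The anchors and the filler have loss zero. Since $v_+-v/2=|v|/2$, these losses sum to $nT+\frac12-\frac A2N(u)$. Now add $L_{\rm cl}(w)$ and $2r\lambda=2r/\lambda+An\mu/2$.

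(b) From $\|w\|\le(\tau+1)/(2r)=O(\sqrt\ell)$ and (2) we get $AN(u)=O(\ell^{-1/2})\le\frac12$. Put $t=1-w_0$. As $\Phi^T(v)\ge T-(v-1+T)_+$, switch $j$ has loss at least
$$T-(T-1)t_+-A\langle u,b_j\rangle_+.$$
Its loss is also nonnegative, so it is at least $T-\theta\min\{1,t_+\}-A\langle u,b_j\rangle_+$. Each anchor has loss at least $\min\{1,t_+\}$. By (3), switches and anchors together have loss at least

$$nT-A\sum_j\langle u,b_j\rangle_++\zeta\ell\min\{1,t_+\}.$$

This is at most $\tau+1$, so (4) forces $t<1/2$. The balance point then has nonnegative margin, and its loss is at least $\frac12+\frac t2+\frac A2\sum_j\langle u,b_j\rangle$. Altogether,

$$L(w)\ge nT+\tfrac12+\tfrac t2+\zeta\ell\,t_+-\tfrac A2N(u)+L_{\rm cl}(w).$$

Adding the identity $2r\|w\|=E(w)+\frac{2r}\lambda(1-t)+\frac A2N(u)$ gives

$$J(w)-\tau\ge\zeta\ell\,t_+-\Big(\frac{2r}\lambda-\frac12\Big)t+E(w)+L_{\rm cl}(w).$$

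Since $1\le2r/\lambda-\frac12\le\zeta\ell-1$, the first two terms sum to at least $|t|$. □

*Proof of Theorem 2.3.* Take $q$ and $D$ from Theorem 3.1 applied to $\gamma/2$, and let $\varepsilon_0=T/(2(D+T+2))$. For constant $\bar\varepsilon\le\varepsilon_0$ choose $\ell=\lceil Tn/\bar\varepsilon\rceil$. For $\bar\varepsilon=\ell^{-a}$ choose $\ell=\lceil(Tn)^{1/(1-a)}\rceil$. In both cases $\ell\ge2(D+T+2)n$ and $\ell=o(n^2)$. Hence $M\ge nT+\ell/2$, which gives (3), and $\tau=(1+o(1))nT$, which gives property 1. Property 2 can be read off the table.

Suppose that $\xi$ satisfies the formula, and let $w=(1,\mu\xi,0)$. A clause with $k$ true literals has margin
$$1+2\mu(k-1)/q,\tag{5}$$
so $L_{\rm cl}(w)=0$. Also $N(u)=n\mu$. By Lemma 3.2(a), $\|w\|=\lambda$ and $J(w)=\tau$. Both problems have the answer "yes".

Conversely, let $\Delta=(\mu/(5q))^2$ and suppose that $J(w)\le\tau+\Delta$. Define
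$$\tilde w=(w_0,|u_1|,\dots,|u_n|,w'),\qquad w^\circ=(1,\mu,\dots,\mu,0).$$
The component of $\tilde w$ along $w^\circ$ has length $p=(w_0+\mu\|u\|_1)/\lambda$. Let $w^\perp$ be its orthogonal component. Then

$$E(w)=2r(\|w\|-p)=\frac{2r\|w^\perp\|^2}{\|w\|+p}\ge\frac{2r^2}{\tau+1}\|w^\perp\|^2\ge\|w^\perp\|^2,$$

where we used $r^2\ge M\ge\tau+1$. By Lemma 3.2(b), each of $|1-w_0|$, $\|w^\perp\|^2$ and $L_{\rm cl}(w)$ is at most $\Delta$. In particular,
$$\big||u_j|-\mu w_0\big|=|w_j^\perp-\mu w_0^\perp|\le2\sqrt\Delta.$$
If the assignment defined by $w$ falsified a clause $C$, the margin of that clause point would be

$$w_0+\frac1q\Big((|C|-2)\mu w_0-\sum_{j:\chi_{Cj}\ne0}|u_j|\Big)\le w_0-\frac{2\mu w_0}q+2\sqrt\Delta\le1+\Delta-3\sqrt\Delta.$$

The last step uses $w_0>1/2$ and $\mu/q=5\sqrt\Delta$. The loss of this point would then be at least $2\sqrt\Delta>\Delta$, a contradiction. So the formula is satisfiable. This proves that the reduction is correct for both problems. It also proves property 3, because $\Delta/\ell=\Theta(\ell^{-5})$.

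For property 4, let $T=1$ and consider $w^\circ$, which has norm $\lambda$. The switches have margin $A\mu>0$, and the balance point has margin $(1-An\mu)/2>0$. The clause margins are positive by (5), and the remaining margins equal 1.

Finally, an algorithm with running time $2^{(1-\gamma)\tau/T}\,\mathrm{poly}$ would decide satisfiability in time $2^{(1-\gamma)n+o(n)}$. This contradicts the choice of $q$ and $D$. □

## 4 A MATCHING ALGORITHM

The sample is now arbitrary. We assume $r>0$, since the case $r=0$ is trivial.

### 4.1 The search tree

The loss $\Phi^T$ is the minimum of the two convex functions

$$f_0(v)=(1-v)_+,\qquad f_1(v)=\begin{cases}T&\text{if }v\le1-T,\\+\infty&\text{otherwise.}\end{cases}$$

We call $\sigma\in\{0,1\}^\ell$ *compatible* with $w$ if $f_{\sigma_i}(\langle w,z_i\rangle)=\Phi^T(\langle w,z_i\rangle)$ for all $i$. The binary strings of length at most $\ell$ form a tree. For $\eta>0$ and a string $\sigma$ of length $i$, define

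$$F_\sigma(w)=\frac{\|w\|^2}{2\eta}+\sum_{j\le i}\Big(f_{\sigma_j}(\langle w,z_j\rangle)+\frac54\eta\|z_j\|^2\Big),\qquad W_\eta(\sigma)=\min_wF_\sigma(w).$$

The value $W_\eta$ is zero at the root and does not decrease along a branch. It may be infinite. For rational $\eta$ it is the value of a convex quadratic program with rational data, so it can be computed exactly in polynomial time (Kozlov et al., 1980).

### 4.2 A Kraft inequality

We show that the two children of a node cannot both be cheap. If the next point lies near the concave kink, both children pay about $T$. Otherwise one child has to move the weight vector, and strong convexity charges for this. Let $\operatorname{Ent}$ denote the binary entropy in bits.

**Lemma 4.1.** *For $0<p<1$, we have $\operatorname{Ent}(p)\le p+\sqrt{\frac52p(1-p)}$.*

*Proof.* The inequality $x\le\sinh x$ for $x\ge0$ gives $\ln(1/p)\le(1-p)/\sqrt p$. Applying this to $p$ and $1-p$, and using $1/\ln2<3/2$, we obtain
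$$\operatorname{Ent}(p)\le\tfrac32\sqrt{p(1-p)}\,\big(\sqrt{1-p}+\sqrt p\big).$$
Since $p\ge\sqrt{p(1-p)}\sqrt p$, it follows that
$$\operatorname{Ent}(p)-p\le\sqrt{p(1-p)}\,\big(\tfrac32\sqrt{1-p}+\tfrac12\sqrt p\big).$$
By Cauchy–Schwarz, the last factor is at most $\sqrt{5/2}$. □

**Lemma 4.2.** *Let $s>0$, let $v,v_0\in\mathbb R$, and let $v_1\le1-T$. For $k\in\{0,1\}$ put*
$$a_k=f_k(v_k)+\frac{(v_k-v)^2}{2s}+\frac54s.$$
*Then $2^{-a_0/T}+2^{-a_1/T}\le1$.*

*Proof.* Call the sum $Z$ and let $p=2^{-a_1/T}/Z$. Then
$$(1-p)a_0+pa_1=T\big(\operatorname{Ent}(p)-\log_2Z\big).\tag{6}$$
Let $\beta=1-\Phi^T(v_0)/T\in[0,1]$, so that $f_0(v_0)\ge T(1-\beta)$. If $\beta>0$, then $v_0\ge1-T+T\beta$. Hence $|v_0-v_1|\ge T\beta$ in every case. Moreover,
$$(1-p)(v_0-v)^2+p(v_1-v)^2\ge p(1-p)(v_0-v_1)^2.$$
These facts and the inequality of arithmetic and geometric means give

$$\begin{aligned}(1-p)a_0+pa_1&\ge T(1-\beta+\beta p)+\frac{p(1-p)T^2\beta^2}{2s}+\frac54s\\&\ge T\Big(1-\beta+\beta\Big(p+\sqrt{\tfrac52p(1-p)}\Big)\Big).\end{aligned}$$

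By $\operatorname{Ent}(p)\le1$ and Lemma 4.1, this is at least $T\operatorname{Ent}(p)$. Comparison with (6) yields $Z\le1$. □

**Lemma 4.3.** *For all $\eta>0$ and $0\le i\le\ell$,*
$$\sum_{\sigma\in\{0,1\}^i}2^{-W_\eta(\sigma)/T}\le1.$$

*Proof.* By induction it suffices to show, for $\sigma$ of length $i<\ell$, that
$$2^{-W_\eta(\sigma0)/T}+2^{-W_\eta(\sigma1)/T}\le2^{-W_\eta(\sigma)/T}.$$
If a child has infinite value, this follows from monotonicity. Otherwise let $\hat w,\hat w_0,\hat w_1$ minimize $F_\sigma,F_{\sigma0},F_{\sigma1}$, and let $z=z_{i+1}$. If $z=0$, finiteness forces $T=1$, and both children have value $W_\eta(\sigma)+1$.

If $z\ne0$, put $s=\eta\|z\|^2$, $v=\langle\hat w,z\rangle$ and $v_k=\langle\hat w_k,z\rangle$. Since $F_\sigma$ is $1/\eta$-strongly convex,
$$F_\sigma(\hat w_k)\ge W_\eta(\sigma)+\frac{\|\hat w_k-\hat w\|^2}{2\eta}\ge W_\eta(\sigma)+\frac{(v_k-v)^2}{2s}.$$
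Thus $W_\eta(\sigma k)\ge W_\eta(\sigma)+a_k$, and Lemma 4.2 applies. □

### 4.3 Analysis of the algorithm

**Lemma 4.4.** *In time $2^{\tau/T}\,\mathrm{poly}$ and polynomial space, one can enumerate at most $14\cdot2^{\tau/T}$ strings that include every string compatible with some $w$ satisfying $J(w)\le\tau$.*

*Proof.* Put $t_\eta=\tau+2T-\eta r^2/4$. Consider every $\eta\in\{2^k:k\in\mathbb Z\}$ with $\eta r^2>T/2$ and $t_\eta\ge0$. For each, search the tree depth first, discard nodes with $W_\eta>t_\eta$, and output the surviving leaves.

By Lemma 4.3, at most $2^{t_\eta/T}$ nodes survive on each level. The successive values of $\eta r^2/T$ exceed $\frac12,1,2,4,\dots$, so
$$\sum_\eta2^{t_\eta/T}\le4\cdot2^{\tau/T}\sum_{j\ge-1}2^{-2^j/4}<14\cdot2^{\tau/T},$$
as the last series is smaller than $3.3$. Each surviving node requires at most two quadratic programs. This proves the bounds on output size, time and space.

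Now let $\sigma$ be compatible with $w$, where $J(w)\le\tau$. Put $\lambda'=\max\{\|w\|,T/r\}$, and choose the power of two $\eta$ for which $x=\eta r/\lambda'$ lies in $(\frac12,1]$. Then $\eta r^2>T/2$, and

$$W_\eta(\sigma)+\frac{\eta r^2}4\le L(w)+\lambda'r\Big(\frac1{2x}+\frac{3x}2\Big)\le L(w)+2\lambda'r\le\tau+2T.$$

So $0\le W_\eta(\sigma)\le t_\eta$. This $\eta$ is therefore considered, and by monotonicity no prefix of $\sigma$ is discarded. □

For $\sigma\in\{0,1\}^\ell$, let $I=\{i:\sigma_i=0\}$ and
$$G_\sigma(w)=T(\ell-|I|)+\sum_{i\in I}(1-\langle w,z_i\rangle)_+.$$
Then $G_\sigma(w)\ge L(w)$, with equality if $\sigma$ is compatible with $w$. The remaining problems are convex, but they involve square roots, so we verify that they can be decided exactly.

**Lemma 4.5.** *Each of the following can be decided in polynomial time:*

*(a) $\min_w\big(G_\sigma(w)+2r\|w\|\big)\le\tau$;*

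*(b) $\min_{\|w\|\le\lambda}G_\sigma(w)+2r\lambda\le\tau$, and the same inequality without the term $2r\lambda$.*

*Proof.* (a) Let $t=\tau-T(\ell-|I|)$. If $t<0$, the answer is "no". Otherwise, by the minimax theorem, the answer is "no" exactly if
$$\max\Big\{\sum_{i\in I}\alpha_i:\alpha\in[0,1]^I,\ \Big\|\sum_{i\in I}\alpha_iz_i\Big\|\le2r\Big\}>t.$$
This holds if and only if $t<|I|$ and some $\alpha\in[0,1]^I$ with $\sum_i\alpha_i=t$ satisfies $\|\sum_i\alpha_iz_i\|^2<4r^2$. For one direction, scale down a maximizer. For the other, slightly increase a coordinate that is below 1. Since $r^2$ is rational, one convex quadratic program decides the condition.

(b) Let $w^*$ be a minimizer, with value $t^*$. Let $\mathcal A$ be the affine space defined by those equations $\langle w,z_i\rangle=1$, $i\in I$, that $w^*$ satisfies. On $\mathcal A$ and near $w^*$, the function $G_\sigma$ equals an affine function $c-\langle d,w\rangle$, where $d$ is a sum of some of the $z_i$. So $w^*$ minimizes this affine function locally, and hence globally, on the intersection of $\mathcal A$ with the ball. If $a$ is the shortest vector in $\mathcal A$ and $\Pi$ projects onto $\mathcal A-a$, then
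$$t^*=c-\langle d,a\rangle-\sqrt{\|\Pi d\|^2(\lambda^2-\|a\|^2)}.$$

The number whose sign we need therefore has the form $c_1-\sqrt{c_2}+\sqrt{c_3}$, with rational $c_k$ of polynomial length. After clearing denominators, it is an algebraic integer of degree at most four whose conjugates have absolute value at most $2^{\mathrm{poly}}$. If it is nonzero, the product of its conjugates is a nonzero integer. The original number is thus zero or at least $2^{-\mathrm{poly}}$ in absolute value.

It now suffices to compute polynomially many digits of $t^*$ and $r$. Bisection does this, because $t^*\le t$ if and only if the convex quadratic program $\min\{\|w\|^2:G_\sigma(w)\le t\}$ has value at most $\lambda^2$. □

*Proof of Theorem 2.4.* Apply the appropriate test from Lemma 4.5 to each string from Lemma 4.4, and accept if any test succeeds. Acceptance is correct because $G_\sigma\ge L$. Conversely, a witness $w$ for either problem satisfies $J(w)\le\tau$. A string compatible with $w$ is therefore enumerated, and it passes the test.

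For $T=1$, misclassified points have margin at most zero and correctly classified points have margin at least zero. The indicator string of the misclassified points is thus compatible with $w$. It determines the labeling, so the counting claim follows from Lemma 4.4. That part of the lemma does not use rationality of the data. □

*Proof of Corollary 2.5.* For the algorithm, use Lemma 4.4 with threshold $\lceil\varepsilon\ell+2\lambda r\rceil$, and test whether $\min_{\|w\|\le\lambda}G_\sigma(w)\le\varepsilon\ell$. For the lower bound, use the instances of section 3 with $T=1$ and $\ell=\Theta(n)$. There $2\lambda r$ is a rational number of size $O(\sqrt n)$, and we subtract it from $\tau$. □

## 5 QUANTITATIVE ANALYSIS

**Small values of the bound.** For $\bar\varepsilon=\ell^{-a}$ and fixed confidence, the entire bound of Theorem 2.1 tends to zero on the positive instances of Theorem 2.3. The range of $a$ cannot be extended beyond $1/2$. Indeed, $\Phi^T(v)\ge1-|v|$ and Cauchy–Schwarz give $L(w)\ge(\ell-\sqrt\ell\,r\|w\|)_+$. For $\ell\ge4$ this implies $J(w)\ge2\sqrt\ell$, so (1) never holds with $\varepsilon<2/\sqrt\ell$.

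**Large values of the bound.** The clause points keep $\varepsilon$ small in section 3. Without them, the construction reaches every nontrivial constant value and shows that the base there is at least that of weighted Max-Cut.

**Proposition 5.1.** *Let $T=1$ and fix a rational $\bar\varepsilon\in(0,1)$. Max-Cut on $n$ vertices, with positive integer weights given in binary, reduces in polynomial time to instances of either problem with $\varepsilon=\bar\varepsilon+o(1)$ and $\varepsilon\ell=n+O(\sqrt n)$.*

*Proof.* Let $K$ be the total weight and $k$ the integer target. We may assume $K\le2k-1$, since some cut has weight at least $K/2$. Write each edge weight as a sum of squares as in section 3.2. For each square $a^2$ of an edge $\{i,j\}$, create a coordinate in which $b_i$ equals $a$, $b_j$ equals $-a$, and all other vectors vanish. Then $\|\sum_j\xi_jb_j\|^2$ is four times the weight of the cut $\xi$.

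Multiply all vectors by a rational $c$ with $4c^2(k-\frac12)\le n\le4c^2k$, and let
$$\Gamma=\max_\xi\Big\|\sum_j\xi_jb_j\Big\|=\max_{\|u\|=1}N(u).$$
Then $\Gamma^2\le2n$, so (2) holds. A cut of weight at least $k$ exists if and only if $\Gamma\ge\sqrt n$. Apply section 3.2 with no clauses and $\ell=\lceil n/\bar\varepsilon\rceil$. Condition (3) holds with $\zeta=(1-\bar\varepsilon)/2$, and (4) gives the claims about $\varepsilon$.

If $\Gamma\ge\sqrt n$, some $u$ of norm $\mu\sqrt n$ has $N(u)\ge n\mu$, and Lemma 3.2(a) provides a witness. If $\Gamma<\sqrt n$, every $w\ne0$ satisfies
$$w_0+\mu N(u)\le\sqrt{1+\mu^2\Gamma^2}\,\|w\|<\lambda\|w\|.$$
Then $E(w)>0$, and Lemma 3.2(b) excludes $J(w)\le\tau$. □

**The counting bound.** Let $T=1$. For the formula with no clauses, the vectors $(1,\mu\xi,0)$ induce $2^n$ labelings while $\varepsilon\ell=n+O(\sqrt\ell)$. The base 2 in the counting bound is therefore optimal without any complexity assumption.

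The counting bound also depends on the factor 2 in (1). It fails if that factor is replaced by $1.3$. To see this, let $5$ divide $\ell$, and take $z_i=e_0+\ell^{1/4}e_i$. For each set $O$ of $\ell/5$ indices, let
$$w=\tfrac45e_0+\ell^{-1/4}\sum_i\big(\tfrac15-\mathbb 1_{i\in O}\big)e_i.$$
The margins are $0$ on $O$ and $1$ elsewhere, and $r\|w\|=(\frac25+o(1))\ell$. After subtracting a tiny multiple of $e_0$, exactly the points in $O$ are misclassified, and
$$L(w)+1.3\,r\|w\|=(0.72+o(1))\ell.$$
However, there are $\binom\ell{\ell/5}>2^{0.721\ell}$ choices of $O$ for large $\ell$.

## 6 DISCUSSION AND CONCLUSION

Under SETH, the hardness theorem of Maibing and Igel (2015) can be strengthened to a running time of $2^{\varepsilon\ell}$, up to an arbitrarily small loss in the exponent. Theorem 2.4 shows that it can be strengthened no further. Selecting the norm bound does not change the exponent. The hard samples are linearly separable, so the difficulty remains where minimizing the 0-1 error is easy.

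Maibing and Igel observed that their argument does not readily extend to unbounded losses. The base $2^{1/T}$ measures what is lost as the truncation is raised. Once $T\ge\varepsilon\ell/\log\ell$, both problems are solvable in polynomial time. The algorithm also applies to any kernel with a rational Gram matrix, since an $LDL^\top$ decomposition and sums of squares produce rational feature vectors.

Two questions remain open here. For a fixed value such as $\varepsilon=1/2$, we have compared the base with that of weighted Max-Cut but have not shown that it equals 2 under SETH. We also have not determined the best base when a constant additive error in the bound is allowed.
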